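\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,mathtools,enumerate,url}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Grothendieck constant is the least dimension-free bound]{Grothendieck constant is the least dimension-free bound for the matrix multiplication tensor over all operator norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
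Three normed spaces $E,F,G$, of dimensions $m,l,n$ over $\RR$ or $\CC$, determine a norm of the matrix multiplication tensor,
\[
\kappa=\|\mu_{l,m,n}\|_{E,F,G}=\max_{X,Y,M\ne0}\frac{|\tr(XMY)|}{\|X\|_{E,F}\|Y\|_{F,G}\|M\|_{G,E}}.
\]
Grothendieck's inequality says that $\kappa\le K_G$ for the triple $(\ell_1^m,\ell_2^l,\ell_\infty^n)$. We prove that the infimum of $\kappa$ over \emph{all} triples tends to $K_G$ as $l,m,n\to\infty$. We also prove a rigidity theorem. If $l=m=n$, then after a cyclic permutation $F$ is within distance $(2\kappa)^C$ of a Hilbert space, with $C$ an absolute constant. Moreover $E$ contains a complemented $\ell_1^k$ and $G$ contains $\ell_\infty^k$ with $k$ of the optimal order $\sqrt n$, all constants being polynomial in $\kappa$. For absolute norms this leaves only Grothendieck's triple, up to equivalence. Rigidity persists when $l,m,n$ are bounded by fixed powers of one another, and this restriction is necessary.
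\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\FF=\RR$ or $\CC$, and write $\|\cdot\|_{p,q}$ for the operator norm from $\ell_p$ to $\ell_q$. Grothendieck's inequality \cite{Gro,LP} may be written as
\begin{equation}\label{eq:GI}
|\tr(XMY)|\le K_G^\FF\,\|X\|_{1,2}\|Y\|_{2,\infty}\|M\|_{\infty,1},
\qquad X\in\FF^{l\times m},\ M\in\FF^{m\times n},\ Y\in\FF^{n\times l},
\end{equation}
where $K_G^\FF$ is the least constant valid for all $l,m,n$. Zhang, Friedland, and Lim \cite{ZFL} pointed out that the trilinear form in \eqref{eq:GI} is Strassen's tensor $\mu_{l,m,n}$, whose rank governs the complexity of matrix multiplication. They also showed that if $(1,2,\infty)$ is replaced by any triple of exponents other than one of its cyclic permutations, then no dimension-free constant exists.

The rank of $\mu_{l,m,n}$ depends on the tensor alone, whereas \eqref{eq:GI} depends on a choice of three vector norms, and the $p$-norms are a very small family from which to choose. So let $E,F,G$ be arbitrary normed spaces over $\FF$ of dimensions $m,l,n$, and put
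\begin{equation}\label{eq:kappa}
\kappa(E,F,G)=\|\mu_{l,m,n}\|_{E,F,G}\coloneqq\sup_{X,Y,M\ne0}\frac{|\tr(XMY)|}{\|X\|_{E,F}\|Y\|_{F,G}\|M\|_{G,E}},
\end{equation}
where $X:E\to F$, $Y:F\to G$, and $M:G\to E$ carry their operator norms. Can some choice of norms give a dimension-free bound smaller than $K_G^\FF$? Can there be a dimension-free bound in which no Hilbert space takes part?

The second question is special to three factors. For two factors there is no dimension-free bound at all; Aubrun, Lami, Palazuelos, Szarek, and Winter \cite{ALPSW} showed that the best constant grows at least like a power of the smaller dimension. For four factors no Hilbert space is needed, as the cycle $\ell_\infty\to\ell_1\to\ell_\infty\to\ell_1\to\ell_\infty$ contains two $2$-summing operators.

For three factors, earlier results place conditions on the triple. Lindenstrauss and Pe\l czy\'nski \cite{LP} proved, for infinite-dimensional $E$ and $F$, that if $E$ has an unconditional basis and every operator $E\to F$ is absolutely summing, then $E$ is isomorphic to $\ell_1$ and $F$ to a Hilbert space. This corresponds to prescribing $G=\ell_\infty$. Prescribing $F=\ell_2$ leads to the GT pairs of \cite[Section~6]{PisSurvey}, of which Kislyakov \cite{Kis} and Pisier \cite{Pis78} supplied nonclassical examples. Santos and Serrano-Rodr\'iguez \cite{SS} found the order of growth for $(\ell_1^m,\ell_p^l,\ell_\infty^n)$.

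The closest work is that of Gupta, Misra, and Ray \cite{GMR}. They call a sequence of real spaces $G_n$, $\dim G_n=n$, and a Banach space $F$ a \emph{Grothendieck pair} if, in our notation, $\sup_{m,n}\kappa(G_m^*,F,G_n)<\infty$. They prove that $F$ and $F^*$ then have finite cotype, and they record Pisier's conjecture that an infinite-dimensional $F$ with the bounded approximation property can be replaced by $\ell_2$ in such a pair. That conjecture follows from the recent cotype--cotype theorem \cite{OAI}.

We assume nothing about the three norms. Both theorems hold over $\RR$ and over $\CC$.

\begin{theorem}[Minimality of Grothendieck's constant]\label{thm:min}
With the infimum taken over all normed spaces $E,F,G$ over $\FF$ of dimensions $m,l,n$,
\[
K_G^\FF=\lim_{\min(l,m,n)\to\infty}\ \inf_{E,F,G}\ \|\mu_{l,m,n}\|_{E,F,G}.
\]
\end{theorem}

Thus $K_G^\FF$, like the exponent of matrix multiplication, can be defined from matrix multiplication without singling out any norm. Below, $d$ denotes the Banach--Mazur distance.

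\begin{theorem}[Rigidity of Grothendieck's inequality]\label{thm:rigid}
For each $\alpha\ge1$ there is a constant $C(\alpha)$ with the following property. Let $s=\min(l,m,n)$ and suppose that $\max(l,m,n)\le s^\alpha$. Let $\kappa=\|\mu_{l,m,n}\|_{E,F,G}$ and $L=(2\kappa)^{C(\alpha)}$. Then, after a cyclic permutation of $E,F,G$ and their dimensions,
\begin{enumerate}[\upshape (i)]
\item\label{it:hilbert} $d(F,\ell_2^l)\le L$;
\item\label{it:exchange} $\kappa(E,\ell_2^s,\ell_\infty^s)\le L$ and $\kappa(\ell_1^s,\ell_2^s,G)\le L$;
\item\label{it:copies} for some $k\ge\sqrt s/L$, the space $E$ contains an $L$-complemented $L$-isomorphic copy of $\ell_1^k$, and $G$ contains an $L$-isomorphic copy of $\ell_\infty^k$.
\end{enumerate}
\end{theorem}

Part \eqref{it:exchange} says that $E$ and $G^*$ each satisfy Grothendieck's theorem on $s$ vectors. By \eqref{it:hilbert}, a family of triples with fixed $\alpha$ has bounded $\kappa$ if and only if, up to cyclic permutations, both $d(F,\ell_2^l)$ and $\kappa(E,\ell_2^l,G)$ are bounded. In Section~\ref{sec:sharp} we show that the restriction on the dimensions is necessary and that the order $\sqrt s$ cannot be improved. In particular $E$ need not be close to $\ell_1^m$. It must be, however, for square matrices and \emph{absolute} norms, those that depend only on the moduli of the coordinates.

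\begin{corollary}\label{cor:abs}
Let $E,F,G$ be $\FF^n$ with absolute norms, scaled so that the standard basis vectors have norm one. After a cyclic permutation, these norms are within a factor $(2\kappa(E,F,G))^C$ of the $1$-norm, the $2$-norm, and the $\infty$-norm respectively, where $C$ is an absolute constant.
\end{corollary}

The conclusion of Pisier's conjecture can also be strengthened.

\begin{corollary}\label{cor:pair}
If a real Banach space $F$ with the approximation property belongs to a Grothendieck pair, then $F$ is isomorphic to a Hilbert space.
\end{corollary}

Only Corollary~\ref{cor:pair} uses \cite{OAI}. Over $\RR$, that paper would also give a shorter route to Theorem~\ref{thm:min}. It does not give Theorem~\ref{thm:rigid} in the same way, because a limiting argument sees only subspaces of fixed dimension, and a space can be far from Euclidean while all such subspaces are nearly Euclidean. The quantitative $\ell_1/\ell_2/\ell_\infty$ trichotomy of \cite{ALPSW} does reach subspaces of polynomial dimension, but it loses logarithms of the dimension.

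Our proof reaches polynomial dimension with no such loss. In Section~\ref{sec:euclid}, a test on $(2\kappa)^{30}$ vectors finds one space through which a large Euclidean space factors. In Section~\ref{sec:others}, this forces large $\ell_1$ and $\ell_\infty$ structures on the other two. In Section~\ref{sec:rigid} we use those structures to test the first space again, and find that all of it is Euclidean. Theorem~\ref{thm:min} is proved in Section~\ref{sec:min}.

\section{Matrix multiplication tensor and arbitrary norms}\label{sec:norms}

Spaces are nonzero and finite-dimensional unless stated otherwise, and $u^*$ is the transpose of $u$. The letters $C,c$ denote positive absolute constants that may change from line to line. The $\eps_i$ are independent uniform signs, and $g$ is a standard Gaussian vector. For $x=(x_1,\dots,x_k)$ in a space $V$, let
\[
w_p(x)=\max_{\psi\in V^*,\ \|\psi\|\le1}\Bigl(\sum_i|\psi(x_i)|^p\Bigr)^{1/p}.
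\]
This is the norm of the map $\ell_{p^*}^k\to V$, $e_i\mapsto x_i$, where $1/p+1/p^*=1$. We measure the presence of $\ell_\infty^k$ and of $\ell_1^k$ in $V$ by
\[
h_k(V)=\min\Bigl\{w_1(x):\frac1k\sum_{i=1}^k\|x_i\|=1\Bigr\},\qquad
a_k(V)=\max_{\|x_i\|\le1}\frac1k\,\EE\Bigl\|\sum_{i=1}^k\eps_ix_i\Bigr\|.
\]
Always $h_k\ge1\ge a_k$, and $h_k(\ell_\infty^k)=a_k(\ell_1^k)=1$. The type~$2$ and cotype~$2$ constants on $k$ vectors are the least $T_k(V)$ and $c_k(V)$ such that
\[
c_k(V)^{-2}\sum_{i=1}^k\|x_i\|^2\le\EE\Bigl\|\sum_{i=1}^k\eps_ix_i\Bigr\|^2\le T_k(V)^2\sum_{i=1}^k\|x_i\|^2.
\]
Both are nondecreasing and submultiplicative in $k$. The quantities $a_k,T_k,c_k$ of $V$ and of $V^*$ do not change when a complex $V$ is regarded as a real space.

The $2$-summing norm of an operator is $\pi_2(u)=\sup\{(\sum\|ux_i\|^2)^{1/2}:w_2(x)\le1\}$, and it satisfies $|\tr(vu)|\le\pi_2(v)\pi_2(u)$. We will use the following classical facts, for which \cite{TJ} is a general reference.
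\begin{enumerate}[\upshape (F1)]
\item (Dvoretzky--Rogers) If $k\le\dim V$, there are $y_1,\dots,y_k\in V$ with $w_2(y)\le1$ and $\|y_i\|\ge\sqrt{i/k}$. In particular $\frac1k\sum\|y_i\|\ge\frac12$.
\item (John) There is a Euclidean norm on $V$ with $\|x\|\le|x|\le\sqrt{\dim V}\,\|x\|$.
\item (Tomczak-Jaegermann \cite{TJ79}) For $u:\ell_2^N\to V$ there is an orthonormal basis $b_1,\dots,b_N$ with $\pi_2(u)\le2(\sum\|ub_i\|^2)^{1/2}$.
\item (Kwapie\'n \cite{Kw}, with \cite{TJ79}) If $N=\dim V$, then $d(V,\ell_2^N)\le C\,T_N(V)c_N(V)$.
\end{enumerate}

Since the trace is multilinear, it is enough for us to factor operators on average, as in Tomczak-Jaegermann's weak distance \cite{TJ84}. For $S:V_1\to V_2$, let
\[
\lambda_V(S)=\inf\Bigl\{\sum_i\|u_i\|\|v_i\|:\ S=\sum_iv_iu_i,\quad u_i:V_1\to V,\quad v_i:V\to V_2\Bigr\}.
\]
This is a norm, it dominates the operator norm, and $\lambda_{V^*}(S^*)=\lambda_V(S)$. Write $I_{p,q}^k:\ell_p^k\to\ell_q^k$ for the identity matrix and set
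\[
\rho_k(V)=\lambda_V(I_{2,2}^k)=\rho_k(V^*).
\]

\begin{lemma}\label{lem:simple}
\begin{enumerate}[\upshape (i)]
\item\label{it:sym} $\kappa(E,F,G)=\kappa(F,G,E)=\kappa(G^*,F^*,E^*)\ge1$.
\item\label{it:sub} For any operators $S_E,S_F,S_G,X,Y,M$ for which the trace is defined,
\[
|\tr(S_FXS_EMS_GY)|\le\kappa(E,F,G)\,\lambda_E(S_E)\lambda_F(S_F)\lambda_G(S_G)\,\|X\|\|Y\|\|M\|.
\]
\item\label{it:trace} If $u:\ell_p^k\to V$ and $v:V\to\ell_q^k$, then $|\tr(vu)|\,\lambda_V(I_{p,q}^k)\le k\|u\|\|v\|$.
\item\label{it:h} $\lambda_V(I_{\infty,\infty}^k)\le h_k(V)$ and $\lambda_V(I_{1,1}^k)\le h_k(V^*)$. If $k\le\dim V$, then $\lambda_V(I_{2,\infty}^k)\le2$, and both $h_k(V)$ and $\rho_k(V)$ are at most $2\sqrt k$.
\item\label{it:super} $h_{jk}(V)\ge h_j(V)h_k(V)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For \eqref{it:sym}, rotate or transpose the product, and test on operators of rank one. For \eqref{it:sub}, expand $S_E,S_F,S_G$ as sums of products and apply \eqref{eq:kappa} to each term. For \eqref{it:trace}, the average of $U^{-1}vuU$ over all signed permutation matrices $U$ is $k^{-1}\tr(vu)I$.

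Given $x_1,\dots,x_k$, let $ue_i=x_i$ and let the coordinates of $v:V\to\ell_\infty^k$ be norming functionals of the $x_i$. Then \eqref{it:trace} gives $\lambda_V(I_{p,\infty}^k)\le k\,w_{p^*}(x)/\sum\|x_i\|$. This, duality, and (F1) give \eqref{it:h}.

For \eqref{it:super}, arrange $jk$ vectors $x_{ir}$ in $j$ rows of length $k$. Row $i$ has a combination $y_i$, with coefficients of modulus at most one, such that $\|y_i\|\ge h_k(V)k^{-1}\sum_r\|x_{ir}\|$. Then $w_1(x)\ge w_1(y)\ge h_j(V)j^{-1}\sum\|y_i\|$.
\end{proof}

We will use the following standard symmetrization estimate three times.

\begin{lemma}\label{lem:sample}
For independent finitely valued random vectors $\xi_1,\dots,\xi_k$ in $V$,
\begin{equation}\label{eq:symm}
\EE\,w_1(\xi)\le2\max_{\|\psi\|\le1}\sum_i\EE|\psi(\xi_i)|+8\,\EE\Bigl\|\sum_i\eps_i\xi_i\Bigr\|.
\end{equation}
If $x_1,\dots,x_k\in V$, $1\le j\le k$, and $J$ contains each index independently with probability $j/k$, then
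\begin{equation}\label{eq:sample}
h_j(V)\cdot\frac1k\sum_{i=1}^k\|x_i\|\le\frac{4j}{\sqrt k}\,w_2(x)+16\,\EE\Bigl\|\sum_{i\in J}\eps_ix_i\Bigr\|.
\end{equation}
\end{lemma}
\begin{proof}
We have $w_1(\xi)\le2\max_\psi\sum|\Re\psi(\xi_i)|$. By symmetrization and the comparison theorem for contractions \cite[Theorem~4.12]{LT},
\[
\EE\max_\psi\sum_i\bigl(|\Re\psi(\xi_i)|-\EE|\Re\psi(\xi_i)|\bigr)\le2\,\EE\max_\psi\Bigl|\sum_i\eps_i|\Re\psi(\xi_i)|\Bigr|\le4\,\EE\Bigl\|\sum_i\eps_i\xi_i\Bigr\|.
\]
This proves \eqref{eq:symm}. Now take $\xi_i=1_{\{i\in J\}}x_i$, so that $\sum\EE|\psi(\xi_i)|\le jk^{-1/2}w_2(x)$. A binomial variable with integer mean has that mean as a median, so $|J|\ge j$ with probability at least $1/2$. On this event, a uniformly chosen $j$-subset of $J$ is a uniform $j$-subset of $\{1,\dots,k\}$. Hence $\EE\,w_1(\xi)\ge\frac12h_j(V)k^{-1}\sum\|x_i\|$, and \eqref{eq:sample} follows.
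\end{proof}

\section{One space contains a large Euclidean factor}\label{sec:euclid}

The aim of this section is Theorem~\ref{thm:euclid}. We begin with a version of the Maurey--Pisier theorem \cite{MP} in which the constant is polynomial in the number of vectors tested. See Talagrand \cite{Tal} for the sharp relation between the exponents.

\begin{lemma}\label{lem:cotype}
Let $0<\delta<\sigma\le1/2$ and $j\ge2$. If $h_j(V)\ge j^\sigma$, then
\[
c_N(V)\le j^{C(\delta)}N^{1/2-\sigma+\delta}\qquad\text{for all }N.
\]
\end{lemma}
\begin{proof}
Let $\tau=\sigma-\delta/2$. By Lemma~\ref{lem:simple}\eqref{it:super} we may replace $j$ by $j^{\lceil8/\delta\rceil}$ and assume that $h_j(V)\ge16j^\tau$. Let $\xi$ be a finitely valued symmetric random unit vector. Let $Z_b$ be a sum of $b$ independent copies of $\xi$, and put $\phi(b)=\EE\|Z_b\|$. Then $\phi$ is nondecreasing and $\phi(1)=1$. We claim that
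\begin{equation}\label{eq:walk}
\phi(N)\ge j^{-1/\delta}N^\tau.
\end{equation}

Fix $\|\psi\|\le1$ and let $v^2=\EE|\psi(Z_N)|^2$. Since $\EE|\psi(Z_N)|^4\le3v^4+v^2$, H\"older's inequality gives $\EE|\psi(Z_N)|\ge v/2$ if $v\ge1$. So $v\le2\phi(N)$ in all cases, and $\EE|\psi(Z_b)|\le2\sqrt{b/N}\,\phi(N)$.

Choose $b\in\{1,\dots,N\}$ to maximize $\phi(b)b^{-\tau}$. If $jb\le N$, apply \eqref{eq:symm} to $j$ independent copies of $Z_b$:
\[
16j^\tau\phi(b)\le4j\sqrt{b/N}\,\phi(N)+8\phi(jb)\le\bigl(4j(b/N)^{1/2-\tau}+8j^\tau\bigr)\phi(b).
\]
As $1/2-\tau\ge\delta/2$, we get $b\ge Nj^{-2/\delta}$. This also holds if $jb>N$. Now \eqref{eq:walk} follows from $\phi(N)\ge\phi(b)\ge b^\tau$.

Next let $\sum_{i\le N}\|x_i\|^2=1$ and $J=\{i:\|x_i\|^2\ge1/(2N)\}$. Let $(p_i)_{i\in J}$ be the probability vector proportional to $\|x_i\|^2$, so that $1/(2N)\le p_i\le2\|x_i\|^2$. Let $\xi$ take each value $\pm x_i/\|x_i\|$ with probability $p_i/2$. Then $Z_N=\sum_{i\in J}\zeta_ix_i/\|x_i\|$, where the signed counts $\zeta_i$ have a joint law invariant under changes of sign. With $t_i=(2Np_i)^{-1/2}\le1$,
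\[
\EE e^{t_i|\zeta_i|}\le2\bigl(1+p_i(\cosh t_i-1)\bigr)^N\le2e^{Np_it_i^2}\le4.
\]
Hence $\EE\max_it_i|\zeta_i|\le\log(4N)$. Since $1/\|x_i\|\le2\sqrt N\,t_i$, the contraction principle gives
\[
\phi(N)\le2\sqrt N\log(4N)\,\EE\Bigl\|\sum_{i\le N}\eps_ix_i\Bigr\|.
\]
By \eqref{eq:walk}, $c_N(V)\le2j^{1/\delta}N^{1/2-\tau}\log(4N)$. The logarithm is at most $C(\delta)N^{\delta/2}$.
\end{proof}

For the next two results we regard $V$ as a real space. Let $R_i$ be the projection onto the Hermite polynomials of degree $i$, acting on $L_2(\RR^N;V)$ with the Gaussian measure. The Ornstein--Uhlenbeck operator $P_t=\sum_it^iR_i$ is a contraction for $-1\le t\le1$, since $P_tf(g)=\EE[f(g')\mid g]$ when $g,g'$ are standard Gaussian vectors with correlation $t$. Let $K_N(V)=\|R_1\|$, and let $K(V)=\sup_NK_N(V)$ be the Gaussian $K$-convexity constant. It is finite by (F2), and $K(V)=K(V^*)\ge1$.

For $u:\ell_2^N\to V$, put $\ell(u)=(\EE\|ug\|^2)^{1/2}$. Writing each Gaussian variable as a sign times its modulus, we obtain from (F3) that
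\begin{equation}\label{eq:pi2}
\pi_2(u)\le2c_N(V)\ell(u).
\end{equation}
Applying $R_1$ to a function in $L_2(\RR^N;V^*)$ that norms $g\mapsto ug$, we obtain
\begin{equation}\label{eq:ell}
\ell(u)\le K(V)\max\{\tr(u^*z):z:\ell_2^N\to V^*,\ \ell(z)\le1\}\le2K(V)c_N(V^*)\pi_2(u^*).
\end{equation}
Finally, for each integer $D\ge1$, fix a finitely supported signed measure $\nu_D$ on $[-1,1]$ with
\begin{equation}\label{eq:nu}
\int t\,d\nu_D(t)=1,\qquad\int t^i\,d\nu_D(t)=0\quad(0\le i\le D,\ i\ne1).
\end{equation}
It exists because Vandermonde matrices are invertible. Let $B_D\ge1$ be its total variation.

Apart from the dependence on $A$, the next proposition is a theorem of Pisier \cite{Pis82}, and the multiplier method is his. We include a proof because we need that dependence.

\begin{proposition}\label{prop:K}
Let $0\le\theta<1/2$ and $A\ge2$. If $c_N(V)c_N(V^*)\le AN^\theta$ for all $N$, then $K(V)\le A^{C(\theta)}$.
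\end{proposition}
\begin{proof}
Write $K=K(V)$ and $K_r=K_r(V)$. Let $g^{(1)},g^{(2)},\dots$ be independent standard Gaussian vectors in $\RR^N$.

\textsc{Step I:} \emph{$\|R_i\|\le(eK)^i$ for every $N$.} Put $g=i^{-1/2}(g^{(1)}+\dots+g^{(i)})$. Apply $R_1$ to $f(g)$ in each of the $i$ vector variables, and then condition on $g$. The result is $i!\,i^{-i}R_if(g)$, as one checks on the functions $f=\exp(\langle b,\cdot\rangle-|b|^2/2)$. So $\|R_i\|\le K^ii^i/i!\le(eK)^i$. It follows that
\begin{equation}\label{eq:taylor}
\|P_t-R_0-tR_1-t^2R_2\|\le22(eK|t|)^3\qquad(|t|\le1).
\end{equation}
Indeed, let $x=eK|t|$. If $x\le1/2$, sum the series. Otherwise the left side is at most $2+x+x^2\le22x^3$.

\textsc{Step II:} \emph{$K\le\pi K_r$ for $r=\lceil2800K^2\rceil$.} The projection onto degree one in $L_2(\{\pm1\}^r;V)$ has norm at most $\frac\pi2K_r$. To see this, realize the signs as signs of Gaussian variables $\gamma_i$ and use $\EE|\gamma_i|=\sqrt{2/\pi}$ twice. For $\eta\in\{\pm1\}^r$, let
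\[
\bar\eta=\frac1r\sum_i\eta_i,\qquad g_\eta=r^{-1/2}\sum_i\eta_ig^{(i)},\qquad
H(g^{(1)},\dots,g^{(r)})=\EE_\eta[r\bar\eta f(g_\eta)].
\]
The degree one part of $\eta\mapsto f(g_\eta)$ is $\eta\mapsto H(\eta_1g^{(1)},\dots,\eta_rg^{(r)})$. By the symmetry of the Gaussian measure, $\|H\|_{L_2}\le\frac\pi2K_r\|f\|_{L_2}$. Conditioning on $g_{(1,\dots,1)}$ gives $\|\EE_\eta[r\bar\eta P_{\bar\eta}]\|\le\frac\pi2K_r$. Now $\EE\bar\eta=\EE\bar\eta^3=0$, $\EE\bar\eta^2=1/r$, and $\EE\bar\eta^4\le3/r^2$. So \eqref{eq:taylor} yields
\[
\|R_1\|\le\tfrac\pi2K_r+66e^3K^3/r\le\tfrac\pi2K_r+K/2.
\]
Take the supremum over $N$.

\textsc{Step III:} \emph{On $L_2(\RR^r;V)$, we have $\|R_i\|\le4AKr^{i\theta}$.} Let $\chi_1,\dots,\chi_q$ be the orthonormal Hermite polynomials of degree $i$, so $q\le r^i$. Let $f\in L_2(\RR^r;V)$ and $f'\in L_2(\RR^r;V^*)$ have norm one, and put $ue_a=\EE\chi_af$ and $ze_a=\EE\chi_af'$. Bessel's inequality $|u^*\psi|^2\le\EE|\psi(f)|^2$ gives $\pi_2(u^*)\le1$, and likewise $\pi_2(z^*)\le1$. By \eqref{eq:pi2} and \eqref{eq:ell},
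\[
|\langle f',R_if\rangle|=|\tr(z^*u)|\le\pi_2(u)\le4Kc_q(V)c_q(V^*)\le4AKr^{i\theta}.
\]

\textsc{Step IV.} Choose $D$ with $2\theta+1/D<1$. Let $x=\frac12(AK)^{-1/D}$ and $y=xr^{-\theta}$. The operator $\int P_{ty}\,d\nu_D(t)$ has norm at most $B_D$, and it equals $yR_1$ plus terms of degree greater than $D$. By Step~III,
\[
yK_r\le B_D\Bigl(1+4AK\sum_{i>D}x^i\Bigr)\le3B_D.
\]
With Step~II, this gives $K\le CB_DA^{1/D}K^{2\theta+1/D}$. Since $K$ is finite, the proposition follows.
\end{proof}

The passage from $K$-convexity to Euclidean factors is the argument of Figiel and Tomczak-Jaegermann \cite{FTJ}.

\begin{lemma}\label{lem:FTJ}
Let $V$ be a real or complex space of real dimension $N$. For every $k$,
\[
\rho_k(V)\le CK(V)\bigl(1+c_N(V)\sqrt{k/N}\bigr)\bigl(1+c_N(V^*)\sqrt{k/N}\bigr).
\]
\end{lemma}
\begin{proof}
We first work over $\RR$. By Lewis's theorem \cite{TJ}, there is an isomorphism $u:\ell_2^N\to V$ with $\ell(u)=\sqrt N$ and $\tr(u^{-1}z)\le\sqrt N\ell(z)$ for all $z$. By the first inequality in \eqref{eq:ell}, the map $u'=(u^{-1})^*$ has $\ell(u')\le K(V)\sqrt N$.

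By \eqref{eq:pi2}, a maximal orthonormal family of vectors $b$ with $\|ub\|>4c_N(V)$ has fewer than $N/4$ members. The same holds for the condition $\|u'b\|>4K(V)c_N(V^*)$. The orthogonal projection $\Pi$ onto the complement of both families therefore has rank at least $N/2$, and
\[
\|u\Pi\|\le4c_N(V),\qquad\|u'\Pi\|\le4K(V)c_N(V^*).
\]
Let $\Gamma$ be an $N\times k$ standard Gaussian matrix, and put $u_1=u\Pi\Gamma$ and $v_1=(u'\Pi\Gamma)^*$. Then $\EE\tr(v_1u_1)\ge kN/2$. Chevet's inequality \cite{LT} states that $(\EE\|z\Gamma\|^2)^{1/2}\le C(\ell(z)+\sqrt k\|z\|)$ for every operator $z$ on $\ell_2^N$. So
\[
\EE\|u_1\|\|v_1\|\le CK(V)\bigl(\sqrt N+\sqrt k\,c_N(V)\bigr)\bigl(\sqrt N+\sqrt k\,c_N(V^*)\bigr).
\]
Now take expectations in Lemma~\ref{lem:simple}\eqref{it:trace}. If $V$ is complex, first extend $u_1$ complex linearly and replace $v_1$ by $x\mapsto v_1(x)-iv_1(ix)$. This at most doubles each norm, and the real part of the new trace is the old trace.
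\end{proof}

\begin{theorem}\label{thm:euclid}
Let $\kappa=\kappa(E,F,G)$ and $s=\min(l,m,n)$. There is $V\in\{E,F,G\}$ such that $\rho_k(V)\le(2\kappa)^C$ for all $k\le s^{1/7}$.
\end{theorem}
\begin{proof}
Let $j=\lceil(2\kappa)^{30}\rceil$. If $s<j$, use $\rho_k(V)\le2\sqrt k$. Suppose that $s\ge j$. Apply Lemma~\ref{lem:simple}\eqref{it:sub} with all six operators equal to $I_{\infty,\infty}^j$, and then with all six equal to $I_{1,1}^j$. This gives
\[
j\le\kappa\,h_j(E)h_j(F)h_j(G),\qquad j\le\kappa\,h_j(E^*)h_j(F^*)h_j(G^*).
\]
So one of the three spaces satisfies
\begin{equation}\label{eq:three}
h_j(V)h_j(V^*)\ge(j/\kappa)^{2/3}\ge4j^{3/5}.
\end{equation}
Write $h_j(V)=2j^\sigma$ and $h_j(V^*)=2j^{\sigma'}$. Then $\sigma,\sigma'\le1/2$ and $\sigma+\sigma'\ge3/5$, whence $\sigma,\sigma'\ge1/10$. Lemma~\ref{lem:cotype} with $\delta=1/50$ gives, for all $N$,
\[
\max\{c_N(V),c_N(V^*)\}\le j^CN^{0.42},\qquad c_N(V)c_N(V^*)\le j^CN^{0.44}.
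\]
By Proposition~\ref{prop:K}, $K(V)\le j^C$. If $N$ is the real dimension of $V$ and $k\le N^{1/7}$, then $N^{0.42}\sqrt{k/N}\le1$. Lemma~\ref{lem:FTJ} completes the proof.
\end{proof}

The number of factors enters in \eqref{eq:three}. With four spaces the exponent $2/3$ would become $1/2$, which is just outside the range of Proposition~\ref{prop:K}.

\section{The other two spaces contain $\ell_1$ and $\ell_\infty$}\label{sec:others}

We first show that a Euclidean factor in $F$ forces extremal Rademacher averages on $E$ and $G^*$.

\begin{proposition}\label{prop:l1}
Let $k\le\min(m,n)$ and $\Lambda\ge2\kappa(E,F,G)\rho_k(F)$. Then both $V=E$ and $V=G^*$ satisfy
\[
h_j(V)\ge\sqrt j/\Lambda\quad(j\le k),\qquad a_k(V)\ge\Lambda^{-C}.
\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:simple}\eqref{it:sym} it suffices to treat $E$. In Lemma~\ref{lem:simple}\eqref{it:sub}, take $S_E$ to be the identity of $E$, $S_F=Y=I_{2,2}^k$, and $S_G=I_{2,\infty}^k$. We obtain
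\begin{equation}\label{eq:basic}
\Bigl|\sum_{i=1}^k\psi_i(x_i)\Bigr|\le\Lambda\,w_2(\psi)\,w_1(x)\qquad(x_i\in E,\ \psi_i\in E^*).
\end{equation}
Taking $j$ vectors and their norming functionals gives the bound on $h_j(E)$. If $E$ is complex, then \eqref{eq:basic} holds for the underlying real space with $3\Lambda$ in place of $\Lambda$. The rest of the proof uses only \eqref{eq:basic}, and $\Lambda\ge2$, so we may assume that $E$ is real.

Let $y_1,\dots,y_k$ be as in (F1), and define the contraction $u:\ell_2^k\to E$ by $ue_i=y_i$. Put $R=\EE\|\sum\eps_iy_i\|$ and $j=\lfloor k/(16\Lambda)^2\rfloor$. If $j\ge1$, then \eqref{eq:sample} gives
\[
\frac{\sqrt j}{2\Lambda}\le\frac{4j}{\sqrt k}+16R\le\frac{\sqrt j}{4\Lambda}+16R.
\]
If $j=0$, then $R\ge1/2\ge\sqrt k/(32\Lambda)$. In either case,
\begin{equation}\label{eq:width}
\EE\|ug\|\ge\sqrt{2/\pi}\,R\ge c\sqrt k/\Lambda^2.
\end{equation}

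Next we show that $\pi_2(u^*)\le\Lambda$. This norm is the supremum of the Frobenius norms of $vu$ over all contractions $v$ from $E$ into Euclidean spaces. Take a singular value decomposition $vub_i=\sigma_ib_i'$, which has at most $k$ terms. Apply \eqref{eq:basic} with $x_i=\sigma_iub_i$ and $\psi_i=v^*b_i'$. Since $w_2(\psi)\le1$ and $w_1(x)\le(\sum\sigma_i^2)^{1/2}$, we get $(\sum\sigma_i^2)^{1/2}\le\Lambda$, as required.

Choose a norming functional $\Phi(g)$ of $ug$ measurably, and define the contraction $z:\ell_2^k\to E^*$ by $zb=\EE[\langle b,g\rangle\Phi(g)]$. Then
\[
\EE\|ug\|=\tr(u^*z)\le\Lambda\pi_2(z).
\]
By \eqref{eq:width} and (F3), some orthonormal basis $(b_i)$ satisfies
\[
\sum_i\|zb_i\|\ge\sum_i\|zb_i\|^2\ge\beta k,\qquad\beta=c\Lambda^{-6}.
\]
Let $x_i\in E$ be unit vectors norming the $zb_i$, and let $\gamma_i=\langle b_i,g\rangle$. Pairing with $\Phi(g)$ shows that $\EE\|\sum\gamma_ix_i\|\ge\beta k$. On the other hand, split $\gamma_i$ according to whether $|\gamma_i|\le2/\beta$. Use the contraction principle on the bounded parts and the triangle inequality on the rest, to get
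\[
\EE\Bigl\|\sum_i\gamma_ix_i\Bigr\|\le\frac2\beta\,k\,a_k(E)+\frac{\beta k}2.
\]
Hence $a_k(E)\ge\beta^2/4$.
\end{proof}

A large value of $a_k(V)$ says nothing directly about complementation. The next proposition supplies it, by restricting a Walsh expansion to a random set of variables. Extractions of $\ell_\infty^j$ with $j$ of order $\sqrt k$ go back to Bourgain \cite{Bou} and to Alon and Milman \cite{AM}.

\begin{proposition}\label{prop:linf}
If $\dim V\le k^{D/2}$ and $j\le\sqrt k$, then $h_j(V^*)\le36B_D/a_k(V)$.
\end{proposition}
\begin{proof}
Choose $x_1,\dots,x_k$ attaining $a_k(V)$. Let $\Phi(\eps)$ be a norming functional of $\sum\eps_ix_i$, with Walsh coefficients $\widehat\Phi(S)$, and put $\psi_i=\widehat\Phi(\{i\})$. Then
\[
\sum_i\|\psi_i\|\ge\sum_i\psi_i(x_i)=k\,a_k(V),
\]
and $w_2(\psi)\le1$ by Bessel's inequality.

For $|t|\le1$, multiplication of $\widehat\Phi(S)$ by $t^{|S|}$ is convolution with a probability measure. Integrate this against the measure $\nu_D$ of \eqref{eq:nu}. We obtain a function
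\[
\Psi(\eps)=\sum_i\eps_i\psi_i+\sum_{|S|>D}\widehat\Psi(S)\prod_{i\in S}\eps_i,\qquad\max_\eps\|\Psi(\eps)\|\le B_D.
\]
For the Euclidean norm on $V^*$ given by (F2), Parseval's identity yields $\sum_S|\widehat\Psi(S)|^2\le B_D^2\dim V$.

Let $J$ be the random set of Lemma~\ref{lem:sample}. Averaging $\Psi$ over the variables outside $J$ preserves the bound $B_D$ and retains the terms with $S\subseteq J$. Taking expectations over both $\eps$ and $J$,
\[
\EE\Bigl|\sum_{S\subseteq J,\ |S|>D}\widehat\Psi(S)\prod_{i\in S}\eps_i\Bigr|^2
=\sum_{|S|>D}(j/k)^{|S|}|\widehat\Psi(S)|^2\le k^{-D/2}B_D^2\dim V\le B_D^2.
\]
So $\EE\|\sum_{i\in J}\eps_i\psi_i\|\le2B_D$, and \eqref{eq:sample} gives $h_j(V^*)a_k(V)\le4+32B_D$.
\end{proof}

Operators defined on a Hilbert space can be factored without passing from $k$ to $\sqrt k$.

\begin{proposition}\label{prop:lift}
Every $Y:\ell_2^k\to\ell_\infty^k$ satisfies $\lambda_V(Y)\le2\|Y\|/a_k(V^*)$.
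\end{proposition}
\begin{proof}
By convexity we may assume that $(Yb)_i=\langle b,y_i\rangle$ for unit vectors $y_i$. Choose $\psi_1,\dots,\psi_k$ attaining $a_k(V^*)$, and let $\Phi(\eps)\in V$ be a unit vector norming $\sum\eps_i\psi_i$. The numbers $\beta_i=\EE[\eps_i\psi_i(\Phi(\eps))]$ have mean $a_k(V^*)$.

Let $g$ be a standard Gaussian vector over $\FF$, and let $\eta_i=\sign\Re\langle y_i,g\rangle$. For each $\eps$, define contractions $u_\eps:\ell_2^k\to V$ and $v_\eps:V\to\ell_\infty^k$ by
\[
u_\eps b=\EE_g\bigl[\langle b,g\rangle\,\Phi(\eps_1\eta_1,\dots,\eps_k\eta_k)\bigr],\qquad(v_\eps x)_i=\eps_i\psi_i(x).
\]
Then
\[
\EE_\eps(v_\eps u_\eps b)_i=\beta_i\,\EE_g[\langle b,g\rangle\eta_i]=\gamma\beta_i\langle b,y_i\rangle,\qquad\gamma=\EE|\Re g_1|\ge\tfrac12.
\]
Thus $\lambda_V(\diag(\beta)Y)\le2$. Relabeling the $\psi_i$ and the variables of $\Phi$ gives the same bound for every permutation of $\beta$. Average over these permutations.
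\end{proof}

\section{Grothendieck's inequality is rigid}\label{sec:rigid}

Once $E^*$ and $G$ are known to contain $\ell_\infty^j$, we can use them to test $F$. The orthogonal matrix criterion in the next proof is that of \cite{LP,Kw}.

\begin{lemma}\label{lem:test}
Let $j$ be a power of two, and allow $F$ to be infinite-dimensional. Then
\[
\max\{T_j(F),c_j(F)\}\le\kappa(\ell_1^j,F,\ell_\infty^j)\le\kappa(E,F,G)\,h_j(E^*)\,h_j(G).
\]
\end{lemma}
\begin{proof}
The second inequality follows from Lemma~\ref{lem:simple}\eqref{it:sub} and \eqref{it:h}, with $S_F$ the identity of $F$. For the first, let $U$ be a real orthogonal matrix, let $x_1,\dots,x_j\in F$, and put $y_r=\sum_iU_{ri}x_i$. Let $Xe_i=x_i/\|x_i\|$, or $0$ if $x_i=0$. Let the coordinates of $Y:F\to\ell_\infty^j$ norm the $y_r$, and let $M_{ir}=\|x_i\|U_{ri}\|y_r\|$. Then $X$ and $Y$ are contractions, and
\[
\tr(XMY)=\sum_r\|y_r\|^2,\qquad\|M\|_{\infty,1}\le\Bigl(\sum_i\|x_i\|^2\Bigr)^{1/2}\Bigl(\sum_r\|y_r\|^2\Bigr)^{1/2}.
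\]
So $\sum\|y_r\|^2\le\kappa(\ell_1^j,F,\ell_\infty^j)^2\sum\|x_i\|^2$. Using $U^{-1}$ gives the same inequality with $x$ and $y$ exchanged. Now take $U=j^{-1/2}H\diag(\eps)$ for a Hadamard matrix $H$, and note that $\EE\sum\|y_r\|^2=\EE\|\sum\eps_ix_i\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Each of $L_1,L_2,L_3$ will have the form $(2\kappa)^{C(\alpha)}$. Permute the spaces cyclically so that $F$ is the space given by Theorem~\ref{thm:euclid}, and let $D=\lceil15\alpha\rceil$.

\textsc{Part (i).} If $s$ is below an absolute constant, use (F2). Otherwise let $k=\lfloor s^{1/7}\rfloor$ and let $j$ be the largest power of two not exceeding $\sqrt k$. Then $j^{15}\ge s$, so
\[
\max(l,m,n)\le j^D\le k^{D/2}.
\]
By Proposition~\ref{prop:l1}, both $a_k(E)$ and $a_k(G^*)$ are at least $(2\kappa)^{-C}$. By Proposition~\ref{prop:linf}, both $h_j(E^*)$ and $h_j(G)$ are at most $L_1$. By Lemma~\ref{lem:test}, both $T_j(F)$ and $c_j(F)$ are at most $\kappa L_1^2$. Submultiplicativity and (F4) now give
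\[
d(F,\ell_2^l)\le C\,T_j(F)^Dc_j(F)^D\le L_2.
\]

\textsc{Part (ii).} We now know that $\rho_s(F)\le L_2$. So Proposition~\ref{prop:l1} applies again, this time with $k=s$, and gives
\begin{equation}\label{eq:full}
\min\{a_s(E),a_s(G^*)\}\ge1/L_3.
\end{equation}
Let $X:E\to\ell_2^s$, $Y:\ell_2^s\to\ell_\infty^s$, and $M:\ell_\infty^s\to E$. Factor $I_{2,2}^s$ through $F$ and $Y$ through $G$. By Lemma~\ref{lem:simple}\eqref{it:sub} and Proposition~\ref{prop:lift},
\[
|\tr(XMY)|\le\kappa\,\rho_s(F)\lambda_G(Y)\|X\|\|M\|\le2\kappa L_2L_3\|X\|\|Y\|\|M\|.
\]
This is the first assertion. The second is the same statement for the triple $(G^*,F^*,E^*)$.

\textsc{Part (iii).} Let $V$ be $E^*$ or $G$, and let $j=\lfloor\sqrt s\rfloor$. By \eqref{eq:full} and Proposition~\ref{prop:linf}, there are $x_1,\dots,x_j\in V$ of mean norm one with $w_1(x)\le W\coloneqq36B_DL_3$. Each has norm at most $W$, so at least $j/(2W)$ of them have norm at least $1/2$. Keep only these, and choose norming functionals $\psi_i$.

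Select each remaining index independently with probability $1/(8W)$. Given that $i$ is selected, the sum of $|\psi_i(x_r)|$ over the other selected $r$ has mean at most $1/8$. It is therefore at most $1/4$ with probability at least $1/2$. So there is a set $J$ with $|J|\ge j/(32W^2)$ such that $\sum_{r\in J\setminus\{i\}}|\psi_i(x_r)|\le1/4$ for every $i\in J$. Consequently
\[
\tfrac14\max_{i\in J}|b_i|\le\Bigl\|\sum_{i\in J}b_ix_i\Bigr\|\le W\max_{i\in J}|b_i|.
\]
Let $k=\lceil j/(32W^2)\rceil$. By the Hahn--Banach theorem, the identity of $\ell_\infty^k$ factors through $V$ with product of norms at most $4W$. For $V=G$ this is the required copy. For $V=E^*$, transpose the factorization.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:abs}]
Apply Theorem~\ref{thm:rigid} with $\alpha=1$. For $x\in\FF^n$ we have $\|x\|_F^2=\EE\|\sum\eps_ix_ie_i\|_F^2$. By part~\eqref{it:hilbert}, this lies between $L^{-2}\|x\|_2^2$ and $L^2\|x\|_2^2$.

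For $E$ we use part~\eqref{it:exchange} and argue as in \cite{LP}. Take $Y=I_{2,\infty}^n$ and $M=\diag(x):\ell_\infty^n\to E$, which has norm $\|x\|_E$. If $\|b\|_2=1$, then $X=\diag(b):E\to\ell_2^n$ is a contraction. Hence $\|x\|_2\le L\|x\|_E$. It follows that every diagonal unitary $X:E\to\ell_2^n$ has norm at most $L$. A second application then gives $\|x\|_1\le L^2\|x\|_E\le L^2\|x\|_1$. The same argument applies to $G^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pair}]
We may assume that $F$ is infinite-dimensional. Let $(G_n)$ be the other member of the pair. By \cite[Corollary~6.1]{OAI}, which builds on \cite{GMR}, the sequence $(G_n)$ also forms a Grothendieck pair with $\ell_2$. In particular $\kappa(G_n^*,\ell_2^n,G_n)$ is bounded. Propositions~\ref{prop:l1} and \ref{prop:linf}, with $k=n$ and $D=2$, show that $h_j(G_n)$ is bounded uniformly in $n$ and $j\le\sqrt n$. By Lemma~\ref{lem:test} applied to $(G_n^*,F,G_n)$, the space $F$ has type~$2$ and cotype~$2$. Kwapie\'n's theorem \cite{Kw} completes the proof.
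\end{proof}

\section{Grothendieck's constant is minimal}\label{sec:min}

Here the dimensions are unrelated, so Proposition~\ref{prop:linf} is not available. We use Proposition~\ref{prop:K} a second time in its place.

\begin{proof}[Proof of Theorem~\ref{thm:min}]
By \eqref{eq:GI}, each infimum is at most $K_G^\FF$. Consider a sequence of triples $(E,F,G)$ with $\min(l,m,n)\to\infty$ and $\kappa(E,F,G)\le\kappa_0$. We must show that $\kappa_0\ge K_G^\FF$.

Permute each triple so that $F$ is the space given by Theorem~\ref{thm:euclid}. By Proposition~\ref{prop:l1} there is $\Lambda$, depending only on $\kappa_0$, such that for each fixed $k$ we eventually have
\begin{equation}\label{eq:eventually}
h_k(E)\ge\sqrt k/\Lambda,\qquad a_k(E)\ge\Lambda^{-C}.
\end{equation}

We claim that $h_j(E^*)\to1$ for every $j$. If not, there are $j\ge2$ and $0<\sigma\le1/2$ such that $h_j(E^*)\ge j^\sigma$ along a subsequence. Fix $k$ with $k^{\sigma/4}\ge\Lambda$. Eventually $h_k(E)\ge k^{1/2-\sigma/4}$. Lemma~\ref{lem:cotype} with $\delta=\sigma/4$ then gives
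\[
c_N(E)\le AN^{\sigma/2},\qquad c_N(E^*)\le AN^{1/2-3\sigma/4}\qquad\text{for all }N,
\]
with one constant $A$ along the subsequence. The two exponents add up to less than $1/2$, so $K(E)$ is bounded by Proposition~\ref{prop:K}. If $\|x_i\|\le1$ and $ue_i=x_i$ for $i\le N$, then $\pi_2(u^*)\le\sqrt N$. Hence \eqref{eq:ell} gives
\[
a_N(E)\le CK(E)c_N(E^*)N^{-1/2}\le A'N^{-3\sigma/4},
\]
again with one constant $A'$. For a large fixed $N$, this contradicts \eqref{eq:eventually}. The claim follows, and the same argument for $G^*$ shows that $h_j(G)\to1$.

Fix a power of two $j$. By Lemma~\ref{lem:test}, $\limsup\kappa(\ell_1^j,F,\ell_\infty^j)\le\kappa_0$. By Dvoretzky's theorem, valid over both fields, $F$ has a subspace $F_0$ with $d(F_0,\ell_2^j)\to1$. Operators from $F_0$ to $\ell_\infty^j$ extend to $F$ with the same norm, so $\kappa(\ell_1^j,F_0,\ell_\infty^j)\le\kappa(\ell_1^j,F,\ell_\infty^j)$. Therefore $\kappa(\ell_1^j,\ell_2^j,\ell_\infty^j)\le\kappa_0$. The left side increases to $K_G^\FF$ as $j\to\infty$.
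\end{proof}

\section{Limits of rigidity}\label{sec:sharp}

Known constructions show that three features of our statements are unavoidable. The first is the restriction on the dimensions in Theorem~\ref{thm:rigid}.

\begin{proposition}
Suppose that $s=\min(l,m,n)\ge8$ and $\max(l,m,n)=s^\alpha$. There is a triple with $\kappa(E,F,G)\le eK_G^\FF$ in which every space has distance at least $\min(e^\alpha,\sqrt s)$ from Euclidean space.
\end{proposition}
\begin{proof}
After a cyclic permutation, $l=s^\alpha$. Take $(\ell_1^m,\ell_p^l,\ell_\infty^n)$ with $1/p=1/2-1/\log s$. By \cite[Theorem~A]{SS}, $\kappa\le K_G^\FF s^{1/2-1/p}=eK_G^\FF$. The three distances are $\sqrt m$, $l^{1/2-1/p}=e^\alpha$, and $\sqrt n$.
\end{proof}

So along a sequence of dimensions with $s\to\infty$, bounded $\kappa$ forces a uniformly Euclidean space if and only if $\log\max(l,m,n)/\log s$ stays bounded.

The second feature is the order $\sqrt s$. The absence of larger copies of $\ell_\infty^k$ in the spaces below goes back to Figiel and Johnson \cite{FJ}.

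\begin{proposition}
For every $n$ there is a real $n$-dimensional space $G$ with $\kappa(G^*,\ell_2^n,G)\le C$, in which every $L$-isomorphic copy of $\ell_\infty^k$ has $k\le CL\sqrt n$.
\end{proposition}
\begin{proof}
By Kashin's theorem \cite{Kas}, there is an $n$-dimensional subspace $Z_n\subset\RR^{2n}$ such that $\sqrt n\|x\|_2\le C\|x\|_1$ on both $Z_n$ and $Z_n^\perp$. Let $E=\ell_1^{2n}/Z_n$ and $G=E^*=Z_n^\perp\subset\ell_\infty^{2n}$.

Kislyakov \cite{Kis} and Pisier \cite{Pis78} proved that a quotient of $L_1$ by a reflexive subspace has cotype~$2$, and that all its operators into Hilbert space are absolutely summing. This applies to $E$ with constants independent of $n$. Indeed, on the probability space $\prod_n(\{\pm1\}\times\{1,\dots,2n\})$, let $Z$ be the closed span of all functions $\eps_nf(\omega_n)$ with $f\in Z_n$. By Khintchine's inequality the $L_1$ and $L_2$ norms are equivalent on $Z$. The maps $f\mapsto\eps_nf(\omega_n)$ and $h\mapsto\EE[\eps_nh\mid\omega_n]$ exhibit each $E$ as a $1$-complemented subspace of $L_1/Z$.

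Since $G^*=E$ has cotype~$2$, Pisier's factorization theorem \cite[Theorem~4.1]{PisBook} writes every $M:G\to E$ as $M_2M_1$ through a Hilbert space, with $\|M_1\|\|M_2\|\le C\|M\|$. Estimating the Frobenius norms of $XM_2$ and $M_1Y$, we get
\[
|\tr(XM_2M_1Y)|\le\pi_2(X)\|M_2\|\cdot\pi_2(Y^*)\|M_1\|\le C\|X\|\|M\|\|Y\|.
\]

Finally, an $L$-isomorphic copy of $\ell_\infty^k$ gives $y_1,\dots,y_k\in G$ with $\|y_i\|_\infty\ge1$ and $\sum|y_i|\le L$ in every coordinate. Then $k\sqrt n/C\le\sum\|y_i\|_1\le2nL$.
\end{proof}

The third feature is the approximation property in Corollary~\ref{cor:pair}. Pisier \cite{Pis83} constructed an infinite-dimensional space $P$ whose dual has cotype~$2$ and whose operators into Hilbert space are all absolutely summing. By the factorization theorem just used, every $Y:P\to\ell_1^n$ has absolutely summing norm at most $C\|Y\|$. So for $X:\ell_\infty^m\to P$ and $M:\ell_1^n\to\ell_\infty^m$,
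\[
|\tr(XMY)|\le\|M\|\sum_i\|YXe_i\|_1\le C\|X\|\|M\|\|Y\|.
\]
Thus $(\ell_1^n)$ and $P$ form a Grothendieck pair, although $P$ is not isomorphic to a Hilbert space.

\section{Conclusion}

For square matrices, asking only for a dimension-free bound on the matrix multiplication tensor in operator norms already produces the ingredients of Grothendieck's inequality. There must be a Hilbert space, there must be large copies of $\ell_1$ and $\ell_\infty$ in the right cyclic order, and the bound is at least $K_G^\FF$. We have not tried to optimize the exponent in $d(F,\ell_2^n)\le(2\kappa)^C$; the triples $(\ell_1^n,\ell_p^n,\ell_\infty^n)$ show that it is at least one. We also leave open whether the two conditions in Theorem~\ref{thm:rigid}\eqref{it:exchange} suffice to bound $\kappa(E,\ell_2^n,G)$ for $n$-dimensional $E$ and $G$. If they do, the bounded triples would be described by one separate condition on each space.

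\end{document}
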